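# Optimal Recursive Diagnosis of Abrupt Changes with a Large Number of Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the detection and isolation of an abrupt change when the probability of false isolation must be small for every change time. The existing theory keeps the family of hypotheses fixed and concludes that ignorance of the change time is asymptotically free. Here the family has arbitrary geometry, the fault types may be composite, and the number of distributions may grow faster than any power of the inverse error probability. We find the minimax delay to first order, uniformly over such families, and attain it by a recursive algorithm with one CUSUM statistic per distribution. An unknown change time is then no longer free: it multiplies the delay by at most two, and the constant two is sharp.

**Index Terms**—Composite hypotheses, CUSUM, Kullback–Leibler information, minimax detection and isolation, Rényi divergence, strong converse.

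## I. INTRODUCTION

This paper deals with *change diagnosis*, in which an abrupt change must be detected quickly and its type identified. Nikiforov [13] posed the minimax problem with a bound on false isolation for the change time $t_0=1$. In [14] he required this bound for every $t_0$ and proposed a recursive algorithm. For a fixed family of hypotheses, the optimal delay found in [13]–[15] is

$$\max\{\log\gamma/\rho_d^*,\ \log\beta^{-1}/\rho_i^*\}. \tag{1}$$

Here $\gamma$ is the mean time before a false alarm, $\beta$ is the probability of false isolation, and $\rho_d^*,\rho_i^*$ are minimal Kullback–Leibler numbers. Expression (1) is also the optimal sample size when the change time is known.

Other algorithms were proposed in [10], [16], [21]. Dependent data and composite hypotheses in a fixed number of streams were treated in [17], [20]. Warner and Fellouris [21] observed that the proof in [14] does not cover all change times, because of the conditioning on the absence of a false alarm. They proved a uniform bound for independent channels with a single fault [22]. In all these works the model stays fixed while the error levels tend to zero. Growing models have been studied for detection alone in particular settings, for example in [3]. Yet a system with many components can easily have more than $1/\beta$ fault patterns.

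The present paper has three contributions. First, we find the optimal delay uniformly over all finite families that satisfy a moment condition and a mild bound on their size. Second, we show that the CUSUM statistics of [14] always suffice to attain it, with false isolation controlled at every change time. Third, we determine the largest possible cost of not knowing the change time. For simple hypotheses it is the factor $1+\log\beta^{-1}/\log\gamma$. In the extreme case the optimal delay is a *sum* of two times rather than their maximum.

Section II states the problem. Section III gives the algorithm, Theorems 1–4, and a Gaussian example solved in closed form. The proofs are in the appendices.

## II. PROBLEM STATEMENT

### A. Model with Many Hypotheses

Let $P_0$ and $P_\theta$, $\theta\in\Theta$, be $K$ distinct distributions with positive densities $p_0,p_\theta$. The finite set $\Theta$ is divided into at least two *types* $\Theta_1,\Theta_2,\dots$, and $l(\theta)$ is the type of $\theta$. The types are *simple* if each has one element, as in [14]. The observations are independent, with

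$$\mathcal L(X_t)=P_0\ \ (t<t_0),\qquad \mathcal L(X_t)=P_\theta\ \ (t\ge t_0). \tag{2}$$

We write $P^\theta_{t_0}$ for this law, and $P_0$ for the law without a change. Put $\rho_{\theta,\vartheta}=\int p_\theta\log(p_\theta/p_\vartheta)$ and

$$\rho_d^*=\min_\theta\rho_{\theta,0},\qquad \rho_i^*=\min_{l(\theta)\ne l(\vartheta)}\rho_{\theta,\vartheta}.$$

We assume the moment condition of [14] in a uniform form. For some constants $0<\eta\le1$ and $C>1$,

$$\int p_\theta\,(p_\theta/p_\vartheta)^\eta\le C,\qquad \theta\in\Theta,\ \vartheta\in\Theta\cup\{0\}. \tag{3}$$

For example, (3) holds for Gaussian vectors $\mathcal N(\theta,I)$ with bounded $\|\theta\|$, in any dimension. It implies $\rho_{\theta,\vartheta}\le\bar\rho=\eta^{-1}\log C$.

### B. Criterion of Optimality

A rule $(N,\nu)$, possibly randomized, consists of an alarm time and a decision about the type. Its delay is

$$\bar\tau=\max_\theta\sup_{t_0}E^\theta_{t_0}(N-t_0+1\mid N\ge t_0). \tag{4}$$

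Let $\tau^*$ be the infimum of $\bar\tau$ under the constraints

$$E_0N\ge\gamma,\qquad \max_\theta\sup_{t_0}P^\theta_{t_0}(\nu\ne l(\theta)\mid N\ge t_0)\le\beta. \tag{5}$$

The suprema are over all $t_0$ with $P_0(N\ge t_0)>0$. This is the criterion of [14], except that the errors of all types are added. The addition is necessary for large families, since a random guess among $1/\beta$ types meets every pairwise constraint. We write

$$a=\log\gamma,\qquad b=\log\beta^{-1}.$$

### C. Information Numbers

For $x=(x_1,\dots,x_n)$ and $0\le u\le n$, let

$$p^n_{\theta,u}(x)=\prod_{k\le u}p_0(x_k)\prod_{k>u}p_\theta(x_k).$$

Write $p^n_\theta=p^n_{\theta,0}$ and $p_0^n=p^n_{\theta,n}$. Given probability vectors $\pi$ on $\Theta$ and $\omega$ on $\Theta\times\{0,\dots,n\}$, put

$$\mu_l=\sum_{\theta\in\Theta_l}\pi_\theta p_\theta^n,\qquad q_l=\sum_{\theta\notin\Theta_l}\sum_{u=0}^n\omega_{\theta,u}\,p^n_{\theta,u}.$$

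The *detection* and *isolation information* in $n$ observations are

$$I_d(n)=\min_\pi\sum_l\int\mu_l\log\frac{\mu_l}{p_0^n},\qquad I_i(n)=\min_{\pi,\omega}\sum_l\int\mu_l\log\frac{\mu_l}{q_l}. \tag{6}$$

Both minimizations are convex. The quantity that replaces (1) is

$$n^*=\min\{n:\ I_d(n)\ge\log\gamma,\ \ I_i(n)\ge\log\beta^{-1}\}. \tag{7}$$

We consider an arbitrary sequence of problems with $\beta\to0$. The sample space, the family, the types and $\gamma$ may all vary, and only $\eta$ and $C$ are fixed. We assume throughout that

$$\gamma\ge\beta^{-1},\qquad \log^2T=o(b)\ \text{ for some integer }T\ge n^*+\log K. \tag{8}$$

The notation $x\lesssim y$ means $\limsup x/y\le1$.

Let $(I,\rho)$ stand for $(I_d,\rho_d^*)$ or for $(I_i,\min\{\rho_d^*,\rho_i^*\})$. Appendix I shows that, with $c_0=16(C+1)/\eta^2$,

$$n(\rho-c_0\sigma)-\sigma^{-1}\log\big(K^2(n+1)\big)\le I(n)\le n\rho,\qquad 0<\sigma\le\eta/4. \tag{9}$$

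Hence the second condition in (8) holds whenever $\log K$, $a$, $1/\rho_d^*$ and $1/\rho_i^*$ are bounded by some power of $b$. Inequality (9) also gives $b\le a\le\bar\rho n^*$. In particular, $a=O(T)$ and $\log^2T=o(n^*)$.

## III. RECURSIVE ALGORITHM AND ITS STATISTICAL PROPERTIES

### A. Recursive Algorithm

Choose positive weights $w_\theta$. Starting from $g_0(\theta)=0$, compute

$$g_t(\theta)=\Big(g_{t-1}(\theta)+\log\frac{p_\theta(X_t)}{p_0(X_t)}\Big)^+,\qquad V_t(l)=\sum_{\theta\in\Theta_l}w_\theta e^{g_t(\theta)}. \tag{10}$$

The alarm time $N_w$ is the first $t\ge1$ at which some type $l$ satisfies

$$V_t(l)\ge e^{h_d}+e^{h_i}\sum_{j\ne l}V_t(j). \tag{11}$$

This type is unique, and it is the decision $\nu_w$. The thresholds are

$$h_d=\log\gamma+24\log T,\qquad h_i=\log\beta^{-1}+24\log T. \tag{12}$$

The algorithm stores $K-1$ statistics and needs $O(K)$ operations per observation. The weights are found once, by maximizing the concave function (24) over a simplex.

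### B. Discussion

The algorithm of [14] compares each CUSUM statistic with its largest competitor. Rule (11) compares it with a weighted sum of all competitors. This form of comparison goes back to Forney [6] and to Baum and Veeravalli [1], and weighted CUSUM statistics were used for detection in [5]. What has to be proved is that one weight vector serves all distributions and all change times.

The effect of the change time can be read from (6). Let $l$ be a simple type, and let $D_l(m)$ be the least divergence of $p_l^m$ from a mixture of the other densities $p_\theta^m$. Then

$$I_i(n)\le\min_{0\le u\le n}\{u\rho_{l,0}+D_l(n-u)\}. \tag{13}$$

For a fixed family, $D_l$ is asymptotically linear, so only $u=0$ and $u=n$ matter. These two values give (1). In a large family, $D_l(m)$ can stay near zero for a long time, because the competing faults jointly imitate $l$. The minimum may then lie inside the window. A false isolation arises when noise before the change imitates the first part of fault $l$, and the true fault imitates the rest.

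Divergences between convex hulls are familiar in composite testing [8], [11], and related growth rates govern detection in a fixed model [18]. A limit in $n$ for a fixed family is of no use here, because $I(n)$ may be far from linear at $n=n^*$. We use instead a comparison of Rényi and Kullback–Leibler information that is uniform in the family (Lemma 2). Its proof differentiates a norm in its exponent, following Gross [7], and compares with random erasures, in the spirit of Samorodnitsky [19]. The additional observation is that entropy tensorizes under a *least favorable* mixture, although this mixture is not a product measure.

### C. Statistical Properties

Conditions (3) and (8) are assumed in Theorems 1–3. We begin with the lower bound.

**Theorem 1:** Any rules satisfying (5) have $n^*\lesssim\bar\tau$.

*Proof of Theorem 1:* See Appendix II.

**Theorem 2:** There are weights $w$ such that the rule (10)–(12) satisfies (5) for all small $\beta$ and has $\bar\tau\lesssim n^*$.

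*Proof of Theorem 2:* See Appendix III.

*Corollary 1:* The optimal delay is $\tau^*\sim n^*$. If $\log K=o(b)$ and $\rho_d^*,\rho_i^*$ are bounded away from zero, then $\tau^*$ is asymptotic to (1).

The second statement follows from (9) with a small fixed $\sigma$, since $a\ge b$. Theorem 4 will show that the condition $\log K=o(b)$ cannot be relaxed.

We next compare $\tau^*$ with the problem in which the only possible change time is known. Let $\tau_0$ be the infimum of $\max_\theta E_1^\theta N$ over sequential tests with

$$P_0(N<\infty)\le1/\gamma,\qquad \max_\theta P_1^\theta(\nu\ne l(\theta))\le\beta.$$

**Theorem 3:** For every family, $\tau^*\lesssim2\tau_0$. If the types are simple, then

$$\tau^*\lesssim\tau_0+\frac{\log\beta^{-1}}{\rho_d^*}\le\Big(1+\frac{\log\beta^{-1}}{\log\gamma}\Big)\tau_0. \tag{14}$$

*Proof of Theorem 3:* See Appendix IV.

### D. Example

This example shows that both constants in Theorem 3 are sharp. A weak primary fault occurs either alone or together with one of many strong secondary faults. Let $X_t\sim\mathcal N(\theta,I)$ in $\mathbb R^{K-1}$, with $\theta=0$ before the change. The simple types are

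$$\theta_1=\sqrt{2\rho}\,e_1,\qquad \theta_j=\theta_1+\sqrt{2J}\,e_j,\quad j=2,\dots,K-1,$$

where $e_j$ are the coordinate vectors. Let $K-2=\lfloor e^c\rfloor$. Fix $\rho$, $J$ and the ratios $a/b\ge1$ and $c/b>0$ so that

$$J/\rho\ge(\sqrt b+\sqrt c)^2/a,\qquad J/\rho>1+\sqrt{c/b}. \tag{15}$$

Here $\rho_d^*=\rho$ and $\rho_i^*=J$, so (1) equals $a/\rho$.

**Theorem 4:** Under (15),

$$\tau_0\sim\frac{\log\gamma}{\rho},\qquad \tau^*\sim\max\Big\{\frac{\log\gamma}{\rho},\ \frac{\log\beta^{-1}}{\rho}+\frac{\log K}{J-\rho}\Big\}. \tag{16}$$

The delay $(1+o(1))\log\gamma/\rho$ is also attainable in (4) if false isolation in (5) is constrained only for $t_0=1$.

*Proof of Theorem 4:* See Appendix V.

Take equality in the first condition of (15). For large $c/b$ the second condition holds, and the limit of $\tau^*/\tau_0$ tends to $1+b/a$ as $c/b\to\infty$. Thus (14) is sharp for every ratio $a/b\ge1$, and the case $a=b$ gives the constant two.

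When $a=b$, the second condition holds for every $c/b>0$, and

$$\lim\tau^*/\tau_0=1+\frac{\sqrt c}{2\sqrt b+\sqrt c}.$$

So a cost appears as soon as $K$ is any positive power of $1/\beta$. Some values are given in Table I.

**TABLE I.** The cost of an unknown change time when $\gamma=1/\beta$

| $\log K/\log\beta^{-1}$ | 1/4 | 1 | 4 | 16 | 64 |
|---|---|---|---|---|---|
| $\lim\tau^*/\tau_0$ | 6/5 | 4/3 | 3/2 | 5/3 | 9/5 |

## IV. CONCLUSION

The minimax delay of change diagnosis is given by (7) for large families of simple or composite hypotheses, and parallel CUSUM statistics attain it. The classical formula (1) remains valid for separated families with $\log K=o(\log\beta^{-1})$. Beyond this range, protection against false isolation at every change time can cost up to a factor of two.

The results are of first order, and the constant 24 in (12) has not been optimized. We have not determined whether the size condition in (8) can be removed, or how cheaply the weights can be computed.

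## APPENDIX I
## PROPERTIES OF THE INFORMATION NUMBERS

In the appendices, $\varepsilon\in(0,1)$ is fixed, and inequalities are asserted for all sufficiently small $\beta$. Constants in $O(\cdot)$ do not depend on the family.

### A. Preliminaries

We treat $I_d$ and $I_i$ together. A *rival* is a product density $f_j$ with a set $L_j$ of decisions that are errors under it. For $I_d$ the only rival is $p_0^n$, and every decision is an error. For $I_i$ the rivals are the $p^n_{\theta,u}$, with $L_j=\{l:l\ne l(\theta)\}$. In both cases put $q_l=\sum_{j:\,l\in L_j}\omega_jf_j$.

Draw $\theta$ from $\pi$ and $X$ from $p_\theta^n$. Let $l=l(\theta)$ and $Y=q_l(X)/\mu_l(X)$. For $n\ge0$ and $|\sigma|\le\eta/4$, define

$$I(n,\sigma)=\min_{\pi,\omega}\big(-\log\|Y\|_\sigma\big),\qquad \|Y\|_\sigma=(EY^\sigma)^{1/\sigma},\quad \|Y\|_0=e^{E\log Y}.$$

Then $I(n,0)=I(n)$, and $I(n,\sigma)$ is nonincreasing in $\sigma$. We need five elementary facts.

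*1) One observation.* Let $p$ be a mixture of the $p_\theta$, $\theta\in\Theta$, and let $q$ be a mixture of the $p_\vartheta$, $\vartheta\in\Theta\cup\{0\}$. Consider $Z=\log(q/p)$ under $p$. Joint convexity and (3) give $Ee^{-\eta Z}\le C$. Since $Ee^Z=1$,

$$Ee^{\eta|Z|}\le C+1,\qquad e^{-\bar\rho}\le\|e^Z\|_\sigma\le1. \tag{17}$$

Note that $\frac12z^2e^{|\sigma z|}\le16\eta^{-2}e^{\eta|z|/2}$. Taylor's formula therefore gives

$$Ee^{\sigma Z}\le\exp(\sigma EZ+c_0\sigma^2). \tag{18}$$

*2) Minimizers.* The function $-\log\|Y\|_\sigma$ is lower semicontinuous in $(\pi,\omega)$, by dominated convergence for $\sigma>0$ and by Fatou's lemma for $\sigma\le0$. So the minimum is attained. Point masses give $I(n,\sigma)\le n\bar\rho$, and $EY\le K$ gives $I(n,\sigma)\ge-\log K$.

At a minimizer, $q_l>0$ whenever $\mu_l>0$. For $\sigma\le0$ this follows from finiteness. For $\sigma>0$, removing from $\pi$ a type with $q_l\equiv0$ and renormalizing would increase $EY^\sigma$. Consequently $EY^{-\eta}<\infty$ at a minimizer, again by (3) and convexity. Types with $\mu_l\equiv0$ are omitted from sums.

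*3) Deleting an observation.* Let the superscript $(k)$ mean that $x_k$ has been integrated out. Then $\mu_l^{(k)}$ and $q_l^{(k)}$ are mixtures of the same form for $n-1$ observations. The ratio $Y_k=q_l^{(k)}/\mu_l^{(k)}$ is the conditional expectation of $Y$ given $l$ and the other observations. By Jensen's inequality, $I(n,\sigma)$ is nondecreasing in $n$.

*4) Continuity in $\sigma$.* Left continuity follows by inserting the minimizer for $\sigma$ at smaller exponents. For right continuity, take minimizers for a sequence $\sigma_k\downarrow\sigma$, and let $Y$ correspond to a limit point of them. Monotonicity and lower semicontinuity give $\lim I(n,\sigma_k)\ge-\log\|Y\|_{\sigma'}$ for every $\sigma'>\sigma$. Now let $\sigma'\downarrow\sigma$.

*5) Proof of (9).* The upper bound comes from point masses. For the lower bound, subadditivity of powers bounds $EY^\sigma=\sum_l\int\mu_l^{1-\sigma}q_l^\sigma$ by a sum of at most $K^2(n+1)$ integrals $\int(p_\theta^n)^{1-\sigma}f_j^\sigma$ with $l(\theta)\in L_j$. Apply (18) to each factor, and use $I(n)\ge I(n,\sigma)$.

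We also use the tensorization of entropy [2, Theorem 6.6]. Write $\operatorname{Ent}f=Ef\log f-Ef\log Ef$. Under a product probability measure, let $f>0$, and let $\tilde f_k>0$ be any functions such that $\tilde f_k$ does not depend on $x_k$. Then

$$\operatorname{Ent}f\le\sum_kE\big[f\log(f/\tilde f_k)-f+\tilde f_k\big]. \tag{19}$$

### B. Three Lemmas

**Lemma 1:** The ratio $I(n)/n$ is nondecreasing for $n\ge1$.

*Proof:* Take a minimizer for $I(n)$, $n\ge2$, and put $r_l=\mu_l/q_l$. The derivative of the objective in a positive coordinate $\omega_j$ is $-\sum_{l\in L_j}\int f_jr_l$. These derivatives are equal on the support of $\omega$, and their $\omega$-average is $-1$. Hence $\int f_jr_l\le1$ whenever $\omega_j>0$ and $l\in L_j$. It follows that

$$I(n)=\sum_j\omega_j\sum_{l\in L_j}\int f_jr_l\log r_l\le\sum_j\omega_j\sum_{l\in L_j}\operatorname{Ent}_{f_j}r_l.$$

Apply (19) under each $f_j$ with $\tilde f_k=\mu_l^{(k)}/q_l^{(k)}$. After summation over $j$, the last two terms in (19) cancel, because $\int q_lr_l=\int q_l\tilde f_k$. Thus

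$$I(n)\le\sum_k\Big(I(n)-\sum_l\int\mu_l^{(k)}\log\frac{\mu_l^{(k)}}{q_l^{(k)}}\Big)\le n\big(I(n)-I(n-1)\big).$$

This is the assertion. ∎

For the rest of the paper put

$$\Lambda=2\eta^{-1}\log T,\qquad s=\varepsilon/(120\Lambda).$$

**Lemma 2:** Let $\log^2T\le n=O(T)$ and $n_+=\lceil(1+\varepsilon)n\rceil$. Then

$$I(n_+,s)\ge I(n,0)-O(1),\qquad I(n_+,0)\ge I(n,-s)-O(1). \tag{20}$$

*Proof:* *Step 1: an inequality for one observation.* Let $\chi(y)=ye^y-e^y+1$, so that $\chi(y)\le\frac12y^2e^{|y|}$. We claim that for $Z$ as in (17) and $0<|\sigma|\le s$,

$$\sigma^{-2}E\chi(\sigma Z)\le15\Lambda\,\frac{1-Ee^{\sigma Z}}{\sigma}+\frac{c_0}{T}. \tag{21}$$

Put $\psi(z)=\int_0^z(e^x-e^{\sigma x})\,dx\ge0$. Then $E\psi(Z)=(1-Ee^{\sigma Z})/\sigma$. For $|x|\le\Lambda$,

$$|e^x-e^{\sigma x}|\ge e^{-1}(1-e^{-|x|/2})\ge|x|/(2e\Lambda).$$

So for $|z|\le\Lambda$ we have $\psi(z)\ge z^2/(4e\Lambda)$, and hence

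$$\sigma^{-2}\chi(\sigma z)\le ez^2/2\le15\Lambda\psi(z).$$

For $|z|>\Lambda$ we have $\sigma^{-2}\chi(\sigma z)\le16\eta^{-2}T^{-1}e^{\eta|z|}$. Together with (17), these bounds prove (21).

*Step 2: a differential inequality.* Fix $m\le n_+$ and $0<|\sigma|\le s$. Take a minimizer for $I(m,\sigma)$, and put $H=EY^\sigma$ and $H_k=EY_k^\sigma$.

The derivative of $H$ in a positive coordinate $\pi_\theta$ is $(1-\sigma)E(Y^\sigma\mid\theta)$. By optimality, $E(Y^\sigma\mid\theta)$ is constant on the support of $\pi$. Therefore

$$\operatorname{Ent}Y^\sigma=\sum_\theta\pi_\theta\operatorname{Ent}_{p_\theta^m}Y^\sigma.$$

Each measure on the right is a product. With $Z_k=\log(Y/Y_k)$, inequality (19) gives

$$\operatorname{Ent}Y^\sigma\le\sum_{k=1}^mE\big[Y_k^\sigma\chi(\sigma Z_k)\big].$$

Given $l$ and the other observations, $X_k$ has density $p=\mu_l/\mu_l^{(k)}$, and $Z_k=\log(q/p)$ with $q=q_l/q_l^{(k)}$. These are mixtures of the kind covered by (21). Hence

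$$\frac{\operatorname{Ent}Y^\sigma}{\sigma^2H}\le\sum_{k=1}^m\Big(15\Lambda\frac{e^{\sigma y_k}-1}{\sigma}+\frac{c_0}Te^{\sigma y_k}\Big),\qquad y_k=\frac1\sigma\log\frac{H_k}H.$$

By (17), $0\le y_k\le\bar\rho$, so $(e^{\sigma y_k}-1)/\sigma\le2y_k$. By fact 3), $y_k\le I(m,\sigma)-I(m-1,\sigma)$.

The left side of the last display is the derivative of $\log\|Y\|_\sigma$ in $\sigma$, with $(\pi,\omega)$ held fixed. Since $I(m,\cdot)$ is a minimum over $(\pi,\omega)$, its lower left derivative satisfies

$$\partial_\sigma^-I(m,\sigma)\ge-30\Lambda m\big(I(m,\sigma)-I(m-1,\sigma)\big)-O(1). \tag{22}$$

For $m=0$ the first term on the right is absent.

*Step 3: integration.* Let $\sigma_1\in\{0,s\}$. For $\sigma_1-s\le\sigma\le\sigma_1$, let $B_\sigma$ be binomial with parameters $n_+$ and $e^{30\Lambda(\sigma-\sigma_1)}$. For any sequence $f$,

$$\frac d{d\sigma}Ef(B_\sigma)=30\Lambda\,E\big[B_\sigma\big(f(B_\sigma)-f(B_\sigma-1)\big)\big].$$

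This cancels the first term in (22). So the continuous function $EI(B_\sigma,\sigma)$ has lower left derivative at least $-O(1)$ inside the interval. With $B=B_{\sigma_1-s}$, we obtain

$$I(n_+,\sigma_1)\ge EI(B,\sigma_1-s)-O(1).$$

Now $E(n_+-B)\le\varepsilon n_+/4$, whereas $n_+-n\ge\varepsilon n_+/2$. Hoeffding's inequality gives $P(B<n)\le e^{-\varepsilon^2n_+/8}=O(1/T)$. Since $I(m,\sigma)$ is nondecreasing in $m$ and is $O(T)$ in absolute value,

$$EI(B,\sigma_1-s)\ge I(n,\sigma_1-s)-O(1).$$

This proves (20). ∎

A *window test* of length $n$ is a collection of functions $\varphi_l(x_1,\dots,x_n)\in[0,1]$, one for each type. Its power, false alarm level and false isolation level are, respectively,

$$\min_\theta\int\varphi_{l(\theta)}p_\theta^n,\qquad \sum_l\int\varphi_lp_0^n,\qquad \max_{\theta,u}\sum_{l\ne l(\theta)}\int\varphi_lp^n_{\theta,u}.$$

**Lemma 3:** Suppose that window tests of length $n=O(T)$ have power bounded away from zero, false alarm level $O(T/\gamma)$ and false isolation level $O(T\beta)$. Then $n^*\lesssim n$.

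*Proof:* Add unused observations so that the length is $m=\max\{n,\lceil\log^2T\rceil\}$. Let $p$ be the power and $\alpha$ either of the two levels. At a minimizer for the corresponding $I(m,-s)$, Hölder's inequality gives

$$p^{1+s}\le\Big(\sum_l\int\varphi_l\mu_l\Big)^{1+s}\le\Big(\sum_l\int\mu_l^{1+s}q_l^{-s}\Big)\Big(\sum_l\int\varphi_lq_l\Big)^s\le e^{sI(m,-s)}\alpha^s.$$

By Lemma 2, $I(m_+)\ge\log\alpha^{-1}-O(\log T)$. Thus $I_d(m_+)\ge(1-o(1))a$ and $I_i(m_+)\ge(1-o(1))b$. Lemma 1 now yields $n^*\lesssim(1+\varepsilon)m$. Since $\log^2T=o(n^*)$, eventually $m=n$. Finally, $\varepsilon$ is arbitrary. ∎

## APPENDIX II
## PROOF OF THEOREM 1

We may assume $\bar\tau\le n^*$. Put $n=\lceil(1+\varepsilon)\bar\tau\rceil$, so that $n<\gamma$ by (8). As in Lai [9], there is a $t_0$ with $P_0(N\ge t_0)>0$ and

$$P_0(N<t_0+n\mid N\ge t_0)\le n/\gamma.$$

Otherwise we would have $E_0N<n\sum_{k\ge0}(1-n/\gamma)^k=\gamma$. Define

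$$\varphi_l(x)=P_0\big(N<t_0+n,\ \nu=l\ \big|\ N\ge t_0,\ (X_{t_0},\dots,X_{t_0+n-1})=x\big).$$

By Markov's inequality, this window test has power at least $\varepsilon/(1+\varepsilon)-\beta$. Its false alarm level is at most $n/\gamma$.

The density $p^n_{\theta,u}$ corresponds to a change at time $t_0+u$. A wrong decision is then either a false alarm before $t_0+u$ or a false isolation on the event $\{N\ge t_0+u\}$. By (5), the false isolation level is at most $n/\gamma+\beta\le(n+1)\beta$.

Lemma 3 gives $n^*\lesssim(1+\varepsilon)\bar\tau$ for every $\varepsilon$. ∎

## APPENDIX III
## PROOF OF THEOREM 2

Put $W=T^4$, so that $e^{h_d}=W^6\gamma$ and $e^{h_i}=W^6/\beta$. Let $n'=\lceil(1+\varepsilon)\lceil(1+\varepsilon)n^*\rceil\rceil$. We construct weights for which (5) holds and $\bar\tau\le n'+o(1)$. The theorem then follows by letting $\varepsilon$ tend to zero slowly.

Suppose that $\vartheta=0$ or $l(\vartheta)\ne l(\theta)$. By (7) and (9), $\rho_{\theta,\vartheta}\ge b/T$. The convex function $\sigma\mapsto\log\int p_\theta^{1-\sigma}p_\vartheta^\sigma$ vanishes at $\sigma=1$. By (18), it is at most $-(b-c_0)/T^2$ at $\sigma=1/T$. Hence

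$$\int\sqrt{p_\theta p_\vartheta}\le e^{-2/T^2}. \tag{23}$$

### A. Choice of the Weights

For a window of length $r$, let

$$M_{l,r}=\sum_{\theta\in\Theta_l}w_\theta p_\theta^r,\qquad Q_{l,r}=W^3\Big(\gamma p_0^r+\beta^{-1}\sum_{\theta\notin\Theta_l}w_\theta\sum_{u=0}^rp^r_{\theta,u}\Big).$$

Consider the vectors $w$ with $w_\theta=v_\theta+1/K$, where $v$ is a probability vector. Their total mass is at most 2. Among them choose a maximizer of the continuous concave function

$$F(w)=\sum_{r=n'}^W\sum_l\int\min(M_{l,r},W^7Q_{l,r})+W^{-2}\sum_{r=1}^{2W}\sum_l\int\min(M_{l,r},Q_{l,r}). \tag{24}$$

We first bound $F(w)$. For $r\ge n'$, Lemmas 1 and 2 give

$$I_d(r,s)\ge(1+\varepsilon)a-O(1),\qquad I_i(r,s)\ge(1+\varepsilon)b-O(1).$$

Use the inequality $\min(x,y+z)\le x^{1-s}y^s+x^{1-s}z^s$. The term with index $r$ in the first sum of (24) is then at most

$$2\big(W^{10}\gamma e^{-I_d(r,s)}\big)^s+2\big(W^{10}(r+1)\beta^{-1}e^{-I_i(r,s)}\big)^s=O(e^{-s\varepsilon b}).$$

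This is at most $W^{-2}$, because $sb/\log T\to\infty$ by (8). The second part of (24) is at most $4/W$. Thus $F(w)\le5/W$.

The function $F$ is nondecreasing in each coordinate, and $F(\lambda w)\le\lambda F(w)$ for $\lambda\ge1$. For $\delta>0$, the vector $w+\delta e_\theta$ is dominated by $1+\delta$ times an admissible vector. Hence

$$F(w+\delta e_\theta)-F(w)\le\delta F(w)\le5\delta/W.$$

Divide by $\delta$ and let $\delta\downarrow0$. All the difference quotients in (24) are nonnegative, so Fatou's lemma gives, for every $\theta$,

$$\sum_{r=n'}^W\int p_\theta^r\,\mathbf 1\{M_{l(\theta),r}<W^7Q_{l(\theta),r}\}\le\frac5W, \tag{25}$$

$$\sum_{r=1}^{2W}\sum_{u=0}^r\sum_{l\ne l(\theta)}\int p^r_{\theta,u}\,\mathbf 1\{Q_{l,r}<M_{l,r}\}\le\frac{5\beta}{W^2}. \tag{26}$$

### B. False Alarms and Conditioning

Write $N=N_w$ and

$$R_k^t(\theta)=\prod_{i=k+1}^t\frac{p_\theta(X_i)}{p_0(X_i)},\qquad\text{so that}\quad e^{g_t(\theta)}=\max_{0\le k\le t}R_k^t(\theta).$$

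Let $A_t$ be the event that $R_k^t(\theta)\ge1$ for some $\theta$ and some $k<t-W$. Put $S_t=P_0(N>t)$. We prove by induction, in the manner of the Lovász local lemma [4], that

$$P_0(N=t\mid N\ge t)\le1/(\gamma W^2),\qquad t\ge1. \tag{27}$$

Assume (27) at all earlier times. Then $S_{t-r}\le e^{r/(2W)}S_{t-1}$. The event $\{N>t-r\}$ is independent of $R_{t-r}^t(\theta)$. By (23), $P_0(R^t_{t-r}(\theta)\ge1)\le e^{-2r/T^2}$. Therefore

$$P_0(A_t\mid N\ge t)\le K\sum_{r>W}e^{-r/T^2}\le e^{-T^2/2}.$$

Outside $A_t$, an alarm at time $t$ requires

$$\sum_\theta w_\theta\sum_{k=(t-W)^+}^tR_k^t(\theta)\ge W^6\gamma.$$

The left side has mean at most $2(W+1)$ and is independent of $\{N>(t-W)^+\}$. So the probability in (27) is at most

$$e^{-T^2/2}+4(W+1)/(W^6\gamma).$$

Since $a=O(T)$, this completes the induction. In particular, $E_0N\ge\gamma$.

Now fix $\theta$ and $t_0$. Put $t_1=t_0-1$ and $\mathbf P=P^\theta_{t_0}(\,\cdot\mid N>t_1)$. Suppose that $\Phi\ge0$ depends only on the observations after a time $k\le t_1$. By independence and (27),

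$$\mathbf E\Phi\le(S_k/S_{t_1})E^\theta_{t_0}\Phi\le e^{(t_1-k)/(2W)}E^\theta_{t_0}\Phi. \tag{28}$$

Combining (28) with (23) and summing over $k$, we get

$$\mathbf P(A_{t_1})\le e^{-T^2/2},\qquad \mathbf Ee^{g_{t_1}(\vartheta)/2}\le\sum_{r\ge0}e^{-r/T^2}\le2T^2. \tag{29}$$

Under $\mathbf P$, the observations after $t_1$ are i.i.d. with law $P_\theta$ and independent of the past.

### C. Delay

Let $l=l(\theta)$ and $t=t_1+r$. For every $\vartheta$,

$$R_{t_1}^t(\vartheta)\le e^{g_t(\vartheta)}\le e^{g_{t_1}(\vartheta)}\sum_{k=t_1}^tR_k^t(\vartheta).$$

If $N>t$, then (11) fails for $l$ at time $t$. Hence

$$\sum_{\vartheta\in\Theta_l}w_\vartheta R_{t_1}^t(\vartheta)<W^6\Big(\gamma+\beta^{-1}\sum_{\vartheta\notin\Theta_l}w_\vartheta e^{g_{t_1}(\vartheta)}\sum_{k=t_1}^tR_k^t(\vartheta)\Big). \tag{30}$$

First let $n'\le r\le W$, and evaluate all densities at $(X_{t_0},\dots,X_t)$. The left side of (30) is $M_{l,r}/p_0^r$. Outside $A_{t_1}$,

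$$e^{g_{t_1}(\vartheta)}\le U(\vartheta)=\sum_{k=(t_1-W)^+}^{t_1}R_k^{t_1}(\vartheta),$$

and $\mathbf EU(\vartheta)\le2(W+1)$ by (28). Replace $e^{g_{t_1}(\vartheta)}$ by $U(\vartheta)$ on the right of (30). Given the observations after $t_1$, the result has mean at most $2(W+1)W^3Q_{l,r}/p_0^r$. By Markov's inequality, it exceeds $W^7Q_{l,r}/p_0^r$ with probability at most $W^{-2}$. Thus

$$\mathbf P(N>t_1+r)\le e^{-T^2/2}+W^{-2}+\int p_\theta^r\,\mathbf 1\{M_{l,r}<W^7Q_{l,r}\}.$$

By (25), the sum of these probabilities over $n'\le r\le W$ is $O(1/W)$.

Next let $r\ge W$. The left side of (30) is at least $R_{t_1}^t(\theta)/K$. By (23),

$$\mathbf E\big(R_k^t(\vartheta)/R_{t_1}^t(\theta)\big)^{1/2}\le e^{-2r/T^2},\qquad t_1\le k\le t,\quad\vartheta\notin\Theta_l.$$

The case $k=t$ also covers the term with $\gamma$. Divide (30) by $R_{t_1}^t(\theta)/K$, take square roots term by term, and apply Markov's inequality and (29). Since $K$, $\gamma$ and $\beta^{-1}$ are $e^{O(T)}$,

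$$\sum_{r\ge W}\mathbf P(N>t_1+r)\le e^{O(T)}\sum_{r\ge W}(r+1)e^{-2r/T^2}\le e^{-T^2}. \tag{31}$$

Therefore $\mathbf E(N-t_1)\le n'+o(1)$, uniformly in $\theta$ and $t_0$.

### D. False Isolation

Suppose that $A_{t_1}$ does not occur and that (11) holds for some $l\ne l(\theta)$ at a time $t\in(t_1,t_1+W]$. Each $e^{g_t(\vartheta)}$ is then a maximum over the at most $2W+1$ indices $k\in[(t_1-W)^+,t]$. For one such $k$,

$$\sum_{\vartheta\in\Theta_l}w_\vartheta R_k^t(\vartheta)\ge\frac{V_t(l)}{2W+1}.$$

Also $\sum_{i=k}^tR_i^t(\vartheta)\le(2W+1)e^{g_t(\vartheta)}$ for every $\vartheta$. With $r=t-k$, condition (11) therefore gives

$$M_{l,r}\ge\frac{W^3}{(2W+1)^2}\,Q_{l,r}>Q_{l,r}\qquad\text{at }(X_{k+1},\dots,X_t).$$

This is impossible for $r=0$, so $1\le r\le2W$. Under $P^\theta_{t_0}$, this window has density $p^r_{\theta,u}$ with $u=(t_1-k)^+$.

For each of the $W$ values of $t$, sum over $k$ and $l$ using (26). By (28), conditioning costs a factor of at most 2. Together with (29) and (31), this yields

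$$\mathbf P(\nu_w\ne l(\theta))\le e^{-T^2/2}+e^{-T^2}+10\beta/W\le\beta,$$

because $b=O(T)$. ∎

## APPENDIX IV
## PROOF OF THEOREM 3

By Theorem 2 it suffices to bound $n^*$, and we may assume $\tau_0\le n^*$. Take a test admissible for $\tau_0$ with $\max_\theta E_1^\theta N\le(1+\varepsilon)\tau_0$. Put

$$n=\lceil(1+\varepsilon)^2\tau_0\rceil,\qquad \varphi_l(x)=P(N\le n,\ \nu=l\mid x_1,\dots,x_n).$$

Then $\sum_l\varphi_l\le1$, the power is bounded away from zero, and

$$\sum_l\int\varphi_lp_0^n\le1/\gamma,\qquad \sum_{l\ne l(\theta)}\int\varphi_lp_\theta^n\le\beta.$$

Let $(\psi_l)$ be a window test of length $\Delta=O(T)$, with power bounded away from zero and with $\int\psi_lp_0^\Delta\le\beta$ for each $l$. Consider the product test

$$\psi_l(x_1,\dots,x_\Delta)\,\varphi_l(x_{\Delta+1},\dots,x_{\Delta+n}).$$

Its power is bounded away from zero, and its false alarm level is at most $1/\gamma$. Under $p_{\theta,u}^{\Delta+n}$ there are two cases.

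- If $u\le\Delta$, the second block has density $p_\theta^n$, so the error is at most $\beta$.
- If $u>\Delta$, the first block has density $p_0^\Delta$, so the error is at most $\beta\,E\sum_l\varphi_l\le\beta$.

Lemma 3 gives $n^*\lesssim n+\Delta$. Since $1/\gamma\le\beta$, we may always take $\psi=\varphi$ and $\Delta=n$. Letting $\varepsilon\to0$ gives $\tau^*\lesssim2\tau_0$.

For simple types, take $\Delta=\lceil(1+\varepsilon)b/\rho_d^*\rceil$, which is $O(T)$ by (9), and let $\psi_l=\mathbf 1\{p_l^\Delta/p_0^\Delta\ge\beta^{-1}\}$. Markov's inequality gives $\int\psi_lp_0^\Delta\le\beta$. Letting $\sigma\to0$ in (21), we find

$$\int p_l\log^2(p_l/p_0)\le30\Lambda\rho_{l,0}+2c_0/T.$$

By Chebyshev's inequality, the power of $\psi$ is $1-O(b^{-1}\log T)$. Hence $\tau^*\lesssim\tau_0+b/\rho_d^*$.

Finally, Wald's identity and Jensen's inequality give $\rho_{\theta,0}E_1^\theta N\ge-\log P_0(N<\infty)$ for any test. Therefore

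$$\tau_0\ge a/\rho_d^*, \tag{32}$$

which is the second inequality in (14). ∎

## APPENDIX V
## PROOF OF THEOREM 4

Condition (3) holds with $\eta=1$ and $C=e^{2\rho+4J}$. By (9), $n^*=O(b)$, so (8) holds with $T=O(b)$. Let $X_{t,j}$ be the coordinates of $X_t$, and put

$$n_1=\frac b\rho+\frac c{J-\rho}.$$

### A. Lower Bound for $n^*$

By (9), $n^*\ge a/\rho$. Next apply (13) with $l=1$ and the uniform mixture of $\theta_2,\dots,\theta_{K-1}$. Bound this mixture below by its largest term. For independent standard normal variables $\xi_j$ and $m=O(b)$,

$$D_1(m)\le c+mJ-\sqrt{2mJ}\,E\max_{j\ge2}\xi_j=(\sqrt{mJ}-\sqrt c)^2+o(b),$$

since $E\max_j\xi_j\sim\sqrt{2c}$. Take $m=\lceil cJ/(J-\rho)^2\rceil$ and $u=n-m$ in (13). Then

$$I_i(n)\le n\rho-\frac{c\rho}{J-\rho}+o(b),\qquad n\ge m.$$

The second condition in (15) says that $\lim m/n_1<1$. So $I_i(\lfloor(1-\varepsilon)n_1\rfloor)<b$ for small $\varepsilon$, and hence $n_1\lesssim n^*$.

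### B. Upper Bound for $n^*$

Let $n=\lceil(1+\varepsilon)\max\{a/\rho,n_1\}\rceil$, $x=b^{2/3}$ and $J'=(J-\rho)^2/J$. Define the log likelihood ratios

$$Z_u^v(j,y)=\sum_{t=u+1}^v\big(\sqrt{2y}\,X_{t,j}-y\big).$$

Let $G$ be the event that $Z_0^u(1,\rho)\ge u\rho-x$ for all $u\le n$. Put

$$\varphi_1=\mathbf 1_G\,\mathbf 1\{Z_u^n(j,J')\le c+x\text{ for all }j\ge2,\ u\le n\},$$

$$\varphi_j=\mathbf 1_G\,\mathbf 1\{Z_0^n(j,J)\ge nJ-x\},\qquad j\ge2.$$

The power tends to one. For $G$ and for the $\varphi_j$ with $j\ge2$, this follows from Kolmogorov's inequality. Under $\theta_1$, the maximal inequality for likelihood ratio martingales, applied in reversed time, shows that the second condition in $\varphi_1$ fails with probability at most $e^{-x}$.

Now put $z=\rho/(J-\rho)$. For $X\sim\mathcal N(\sqrt{2J},1)$, direct integration gives

$$E\exp\{-z(\sqrt{2J'}X-J')\}=e^{-\rho}.$$

Under $p^n_{\theta_j,u}$ with $j\ge2$, independence and Markov's inequality therefore give

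$$E\varphi_1\le e^{x-u\rho}\,e^{z(c+x)-(n-u)\rho}=e^{-n\rho+zc+o(b)}\le\beta,$$

because $n_1\rho=b+zc$.

Whenever a decision $j\ge2$ is an error, coordinate $j$ is pure noise throughout the window. These decisions contribute at most $e^{c+x-nJ}\le\beta$ in total, because $n_1J\ge b+c$. Finally, the false alarm level is at most $2P_0(G)\le2e^{x-n\rho}\le2/\gamma$.

Lemma 3 gives $n^*\lesssim n$. Together with part A and Corollary 1, this proves the formula for $\tau^*$.

### C. Known Change Time

By (32), $\tau_0\ge a/\rho$. For the upper bound, put $y=1+\varepsilon$ and $n=\lceil y^2a/\rho\rceil$. At stage $k=1,2,\dots$, compute $\xi_j=(kn)^{-1/2}\sum_{t\le kn}X_{t,j}$. If $\xi_1\ge\sqrt{2kya}$, then:

- decide on the smallest $j\ge2$ with $\xi_j\ge\sqrt{2ky(b+c)}$, if there is one;
- decide on type 1 if $\max_{j\ge2}\xi_j\le\sqrt{2kyc}$.

In all other cases continue sampling.

Under every fault, $E\xi_1\ge y\sqrt{2ka}$. Under $\theta_j$ with $j\ge2$, the first condition in (15) gives $E\xi_j\ge y\sqrt{2k}(\sqrt b+\sqrt c)$. Gaussian tail bounds now yield the following at stage $k$.

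- Under $P_0$, the test stops with probability at most $e^{-kya}$.
- Under a fault, it decides wrongly with probability at most $2e^{-kyb}$.
- Under a fault, it continues with probability at most $2e^{-k\delta b}$, for some fixed $\delta>0$.

Summing over $k$, we see that the test has $P_0(N<\infty)\le1/\gamma$, error probability $O(\beta^y)$ and mean length $(1+o(1))n$. Hence $\tau_0\sim a/\rho$.

For the last assertion, start a copy of this test at every time and follow the first copy that stops. By Lorden [12, Theorem 2], this construction has $E_0N\ge\gamma$, and its delay (4) is at most the largest mean length of the test. When $t_0=1$, the copy started at time $k$ is independent of $\{N\ge k\}$. The probability of false isolation is therefore at most

$$O(\beta^y)\sum_kP_1^\theta(N\ge k)=O(b\beta^y)\le\beta.\qquad∎$$
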